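# The Gap That Remains: Tight Last-Iterate Lower Bounds for Actor-Critic with Continuous Actions and Neural Network Parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaur et al. (2024) state an $\tilde O(\epsilon^{-3})$ sample complexity for the last iterate of a neural actor-critic method with continuous actions, up to an approximation floor. We ask what is achievable without the floor.

Take any smooth Gaussian network actor, and a one-state problem whose optimal action avoids a finite exceptional set. We prove that no adaptive choice of step sizes and batch sizes keeps the last iterate of stochastic gradient ascent within $N^{-1/3-\delta}$ of optimal after $N$ samples. This holds even with the exact action-value function as critic. It requires a small-step condition on the run, which is unnecessary for affine actors. The exponent $1/3$ is attained, while the best iterate can achieve $N^{-1/2+\delta}$. A guarantee at all times therefore raises the sample complexity from nearly $\epsilon^{-2}$ to $\epsilon^{-3}$.

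The normalized update of Gaur et al. needs nearly $\epsilon^{-3}$ samples in each batch. Under their bounded-score assumption, its error is at least of order $1/\log^2t$ after $t$ iterations, and this rate is sharp.

## 1. Introduction

In continuous control, the actor of an actor-critic (AC) method is usually a Gaussian whose mean and variance are outputs of a neural network. Gaur et al. (2024) argue that theory should treat multi-layer networks, Markovian sampling, continuous spaces, the last iterate and global optimality together. For $t$ normalized steps with batches of size $n$, their bound has the form

$$J^*-J(\lambda_t)\le \tilde O(1/t)+\tilde O(1/\sqrt n)+\text{critic errors}+O(\sqrt{\epsilon_{bias}}). \tag{1}$$

This gives $\tilde O(\epsilon^{-3})$ samples. Other methods reach $\tilde O(\epsilon^{-2})$ above a similar floor.

The floor matters. Naskar et al. (2026) show that if the assumptions behind it hold at every parameter, then every policy in the class is already within the floor. To converge to an optimal continuous action, the actor must shrink its variance to zero, and (1) does not say what that costs. We therefore ask:

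*How fast can the last iterate converge to the optimum if we may choose the network, the step sizes and the batch sizes?*

Our contributions are the following.

- **A lower bound for every network.** No small-step run of stochastic gradient ascent has last-iterate rate $N^{-1/3-\delta}$ (Theorem 1). The hard instance is not built against the actor. Every smooth reward with a nondegenerate peak works, unless the peak is at one of finitely many actions.
- **Tightness and a separation.** A two-parameter actor attains $\tilde O(N^{-1/3})$ at all times. With another batch schedule, its best iterate attains $N^{-1/2+\delta}$ (Theorem 2).
- **Limits of the normalized update.** Without the floor, the term $n^{-1/2}$ in (1) must be weakened at least to $n^{-1/3}$ for Gaussian actors (Theorem 3). For actors with bounded score, the term $1/t$ must be weakened to $1/\log^2t$ (Theorem 4).

**Table 1.** Cost of accuracy $\epsilon$. A rate $N^{-1/c}$ is listed as $\epsilon^{-c}$.

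| Reference | Update | Actor | Iterate | Floor | Samples |
|---|---|---|---|---|---|
| Gaur et al. (2024) | normalized | bounded score | last | yes | $\tilde O(\epsilon^{-3})$ |
| Ganesh et al. (2025) | natural gradient | bounded score | average | yes | $\tilde O(\epsilon^{-2})$ |
| Cesani et al. (2026) | variance-reduced | bounded score | last | yes | $\tilde O(\epsilon^{-2})$ |
| Cesani et al. (2026) | any | one constructed class | any | no | $\Omega(\epsilon^{-2})$ |
| **Theorem 1** | gradient, small steps | every Gaussian network | last, all times | no | $\ge\epsilon^{-3+o(1)}$ |
| **Theorem 2(a)** | gradient | affine Gaussian | last, all times | no | $\tilde O(\epsilon^{-3})$ |
| **Theorem 2(b)** | gradient | affine Gaussian | best | no | $O(\epsilon^{-2-\delta})$ |
| **Theorem 3** | normalized | every Gaussian network | last | no | $\ge\epsilon^{-3+o(1)}$ per batch |
| **Theorem 4** | normalized | every bounded-score network | any | no | $e^{\Omega(1/\sqrt\epsilon)}$ |

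## 2. Related Works

**Policy Gradient and Actor Critic:** Weak gradient domination (Ding et al., 2022) gives $\tilde O(\epsilon^{-3})$ for plain policy gradient (Yuan et al., 2022). It gives $\tilde O(\epsilon^{-2})$ with variance reduction (Fatkhullin et al., 2023; Cesani et al., 2026). Ganesh et al. (2025) obtain the latter order with a neural critic. The objection of Naskar et al. (2026) applies gradient domination near the worst policy, so it leaves open the same condition on a superlevel set. Theorem 4 rules out that version too, when the floor is zero and the optimal action is not exceptional.

**Lower Bounds:** Cesani et al. (2026) prove an $\Omega(\epsilon^{-2})$ bound for a constructed MDP and policy class. They also report an $\Omega(\epsilon^{-3})$ bound of Masiha et al. for general objectives with a worst-case gradient oracle. In our setting the noise comes from the actual policy gradient estimator, and the learner chooses the parametrization. With finitely many actions, exact softmax policy gradient has rate $\Theta(1/t)$ (Mei et al., 2020). We show that the best rate with continuous actions and bounded score is $t^{-1/2}$.

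**Gaussian Policies:** The variance of the gradient estimator grows as the policy variance shrinks (Zhao et al., 2011). The closest work to ours is Han and Yang (2026). They compute the noise-to-signal ratio exactly for linear and polynomial systems, and observe instability near the optimum. We turn this mechanism into a sharp convergence rate and show that the architecture does not remove it.

**Last Iterate Convergence:** For least squares, Ge et al. (2019) show that the last iterate of SGD is infinitely often suboptimal by nearly the condition number, whatever the step sizes. Ou et al. (2026) give almost sure lower bounds for constructed objectives. Theorem 1 uses the same conflict between progress and noise. Here the policy itself produces a condition number of order $1/\epsilon$, so the exponent changes.

## 3. Problem Formulation

Consider a discounted MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards in $[0,1]$ and initial distribution $\nu$. The actor is a family $\pi_\lambda$, $\lambda\in\mathbb R^d$, with expected return $J(\lambda)$. Let $J^*$ be the optimal return and $\Delta(\lambda)=J^*-J(\lambda)$.

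Theorems 1–3 concern an MDP with one state and $\mathcal A=\mathbb R$. Its samples are independent, and

$$Q^{\pi_\lambda}(a)=r(a)+\gamma J(\lambda).$$

The lower bounds therefore owe nothing to slow mixing or to exploration of states. They apply to any class of MDPs that contains this case. Theorem 4 concerns general MDPs.

**Neural Network Parametrization.** At the single state, a Gaussian actor is

$$\pi_\lambda=\mathcal N\big(\mu(\lambda),\sigma(\lambda)^2\big),\qquad \sigma(\lambda)=e^{-v(\lambda)}.$$

The outputs $\mu$ and $v$ may share weights.

We call a function *tame* if it is definable in an o-minimal expansion of the real field. Every finite composition of arithmetic operations, roots, $\exp$, $\log$ and $\operatorname{erf}$ is tame (Speissegger, 1999).

## 4. Actor Critic Algorithm

**Algorithm 1.** Fix $\lambda_1$. For $t=1,2,\dots$:

1. Choose a batch size $n_t\ge1$ and a step size $\alpha_t\ge0$.
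2. Draw $a_1,\dots,a_{n_t}$ from $\pi_{\lambda_t}$ and obtain critic values $Y_1,\dots,Y_{n_t}$.
3. Set $d_t=\frac1{n_t}\sum_iY_i\nabla\log\pi_{\lambda_t}(a_i)$.
4. Update the actor by one of the rules

$$\lambda_{t+1}=\lambda_t+\alpha_td_t, \tag{G}$$

$$\lambda_{t+1}=\lambda_t+\frac{\alpha}{t}\frac{d_t}{\|d_t\|}. \tag{N}$$

Rule (N), with a constant $\alpha>0$ and $0/0=0$, is the actor update of Gaur et al. (2024).

Let $\mathcal F_t$ be the history before batch $t$ is drawn, with conditional expectation $\mathbb E_t$ and probability $\mathbb P_t$. We require only that $n_t$ and $\alpha_t$ be $\mathcal F_t$-measurable. They may even depend on the reward function. The sample count is $N_t=n_1+\dots+n_t$.

**Definition 1.** A run has *small steps* if, for every $q\in\mathbb N$,

$$\sup_t\,(1+\|\lambda_t\|)^q\,\|\lambda_{t+1}-\lambda_t\|<\infty.$$

The curvature of a network can grow polynomially in its weights, and this condition says that the steps are small on that scale. It holds whenever $\|\lambda_t\|\le t^{o(1)}$ and the step lengths are $O(t^{-c})$ for some $c>0$. Every run of (N) satisfies it, as do the runs in Theorem 2.

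## 5. Theoretical Analysis: Limits of Global Convergence

### 5.1 Assumptions

**Assumption 1.** The functions $\mu$ and $v$ are $C^3$, and $\mu$ is tame. Their derivatives of order at most three are bounded by a polynomial in $\|\lambda\|$.

This covers networks of any width and depth with sigmoid, tanh, softplus, SiLU or GELU activations. The standard deviation may come from an exponential, softplus or sigmoid output.

**Assumption 2.** The reward $r:\mathbb R\to[0,1]$ is $C^2$ with bounded $r''$. For some $x\in\mathbb R$ and $c_r>0$, we have $r(x)=1$ and $1-r(a)\ge c_r\min\{1,(a-x)^2\}$ for all $a$.

An example is $r(a)=e^{-(a-x)^2}$.

**Assumption 3.** The critic values are $Y_i=r(a_i)+Z_i$. Given $\mathcal F_t$, the $Z_i$ are i.i.d. and independent of the actions. There are constants $\bar Z,\varsigma>0$ with $|Z_i|\le\bar Z$ and $\mathbb E_t(1+Z_i)^2\ge\varsigma$.

This covers the exact critic $Y_i=Q^{\pi_{\lambda_t}}(a_i)$, which is what the critic of Gaur et al. approximates. If rewards are observed with bounded independent noise of positive variance, it also covers temporal-difference values with any bounded baseline. It excludes noiseless rewards combined with an asymptotically exact baseline.

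To handle all architectures at once, we use a known form of Sard's theorem.

**Lemma 1** (Kurdyka, 1998; D'Acunto, 2000). *Let $f:\mathbb R^d\to\mathbb R$ be tame and $C^1$. Then the set*

$$K(f)=\{y\in\mathbb R:\ f(\lambda_j)\to y\text{ and }(1+\|\lambda_j\|)\|\nabla f(\lambda_j)\|\to0\text{ for some sequence }(\lambda_j)\}$$

*of critical and asymptotic critical values is finite.*

By the definition of $K(f)$, each $x\notin K(f)$ has a constant $c>0$ such that

$$|f(\lambda)-x|\le c\quad\Longrightarrow\quad\|\nabla f(\lambda)\|\ge\frac{c}{1+\|\lambda\|}. \tag{2}$$

If the mean network has a free additive output bias, then $\|\nabla\mu\|\ge1$ and $K(\mu)$ is empty.

### 5.2 Main Results

**Theorem 1.** *Let Assumptions 1–3 hold, with $x\notin K(\mu)$. Run rule (G) with any step sizes and batch sizes. For every $\delta>0$, almost surely on the event that the run has small steps,*

$$\limsup_{t\to\infty}\,N_t^{1/3+\delta}\,\Delta(\lambda_t)=\infty.$$

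*If $\mu$ and $v$ are affine, this holds almost surely without the small-step condition.*

A fixed preconditioner is a linear reparametrization, so it is covered too. The next result shows that the exponent is sharp, and that it is the cost of requiring all late iterates to be good.

**Theorem 2.** *Let Assumptions 2 and 3 hold. Use the actor $\lambda=(\mu,v)\in\mathbb R^2$ and rule (G) with $\alpha_t=1/|r''(x)|$. There is $\rho>0$ with the following property. If $|\mu_1-x|\le\rho$, $\sigma_1\le\rho/6$ and $\delta,\beta\in(0,1)$, then for all large $n_0$ each statement below holds with probability at least $1-\beta$.*

*(a) Let $n_t=\lceil n_0t^2\log2t\rceil$. Then the run has small steps, and for all $t$,*

$$\Delta(\lambda_t)=O(1/t)=\tilde O(N_t^{-1/3}).$$

*(b) Use the batch size in (a) when $2^j-j\le t<2^j$ for some $j\ge1$, and $n_t=\lceil n_0t^{1+\delta}\rceil$ otherwise. Then the run has small steps, $\Delta(\lambda_{2^j})=O(2^{-j})$, and*

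$$\min_{i\le t}\Delta(\lambda_i)=O\big(N_t^{-1/(2+\delta)}\big).$$

Part (a) uses about $1/\epsilon$ iterations with batches of size $\tilde O(\epsilon^{-2})$. This is the budget in (1), now with no floor. The normalized update cannot match it.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $x\notin K(\mu)$. Fix $\alpha$ and $\lambda_1$, and run rule (N) with the exact critic and constant batch size $n$. Suppose that $C,\theta,b>0$ satisfy*

$$\mathbb E\,\Delta(\lambda_t)\le C(t^{-\theta}+n^{-b})\qquad\text{for all }n\text{ and all }t\le\lceil n^{b/\theta}\rceil.$$

*Then $b\le1/3$.*

Such a bound certifies accuracy $\epsilon$ with about $\epsilon^{-1/\theta-1/b}$ samples. By Theorem 3, the exponent $1/\theta+1/b$ is strictly larger than $3$.

Gaur et al. use a Gaussian actor but also assume a bounded score, which a trainable Gaussian does not have. Our last result treats the bounded-score assumption on its own terms.

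**Theorem 4.** *Consider any MDP with bounded $\mathcal A\subset\mathbb R^k$. Let the actor have positive densities that are $C^1$ in $\lambda$, with $\|\nabla\log\pi_\lambda(a|s)\|\le M_g$. Let $\mu_s(\lambda)$ be the first coordinate of its mean action at $s$.*

*Suppose there are $c_r>0$, a measurable map $a^*$ and a set $S_0$ with $\nu(S_0)>0$ such that, for each $s\in S_0$:*

- *$\mu_s$ is tame, and the first coordinate of $a^*(s)$ is not in $K(\mu_s)$;*
- *$V^*(s)-Q^*(s,a)\ge c_r\|a-a^*(s)\|^2$ for all $a$.*

*Then there is $c>0$ such that*

$$\Delta(\lambda)\ge\frac{c}{(1+\|\lambda\|)^2}\qquad\text{for all }\lambda. \tag{3}$$

*This has the following consequences.*

*(a) Rule (N) has $\Delta(\lambda_t)=\Omega(1/\log^2t)$ for every critic and all batch sizes.*

*(b) If $\nabla J$ is $L_J$-Lipschitz, exact gradient ascent with step sizes at most $1/L_J$ has $\limsup_t\sqrt t\,\Delta(\lambda_t)>0$.*

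*(c) Under the same smoothness, no inequality $\|\nabla J\|\ge c'\Delta^{\vartheta}$ with $c'>0$ and $\vartheta<3/2$ holds on a nonempty superlevel set of $J$.*

*A two-parameter actor attains the rates in (a) and (b) with exact gradients.*

## 6. Proof Sketch of Theorem 1

Write $z=\mu-x$ and $a_i=\mu_t+\sigma_t\xi_i$, with $\xi_i$ standard normal. For every network,

$$d_t=A_t\nabla\mu+B_t\nabla v,\qquad A_t=\frac1{n_t\sigma_t}\sum_i\xi_iY_i,\qquad B_t=\frac1{n_t}\sum_i(1-\xi_i^2)Y_i. \tag{4}$$

Near the optimum, $\Delta\asymp z^2+\sigma^2$. Consider a stretch of $N$ samples during which $\Delta\le\epsilon$, and let $\Gamma$ be the sum of the step sizes over that stretch. The argument has two parts.

**Upper Bounding the Total Step Size:** By (2), the network cannot switch off the sensitivity of its mean. Each step therefore adds variance at least of order $\alpha_t^2/(n_t\epsilon)$ to $z$. The gradient removes only $O(\alpha_t\epsilon)$ from $z^2$. Since $\sum\alpha_t^2/n_t\ge\Gamma^2/N$, keeping $z^2\le\epsilon$ forces $\Gamma\lesssim1+N\epsilon^2$.

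**Upper Bounding Progress in the Variance:** With shared weights, moving the mean also moves $v$. We remove this effect by using

$$W=v-\kappa z,\qquad \kappa=\frac{\langle\nabla v,\nabla\mu\rangle}{\|\nabla\mu\|^2}. \tag{5}$$

This is a first-order version of the projection onto a slow manifold used by Katzenberger (1991) and Li et al. (2022). Over the stretch, $W$ drifts by at most about $\epsilon+\Gamma\epsilon\lesssim\epsilon+N\epsilon^3$. Halving $\sigma$ requires a constant increase in $W$, and so takes $N\gtrsim\epsilon^{-3}$ samples.

Appendix C combines both parts in one martingale argument.

## 7. Conclusions

When a Gaussian network learns its mean and variance by small stochastic gradient steps, $\epsilon^{-3}$ is the sharp cost of a last-iterate guarantee at all times. Selected iterates can be good after nearly $\epsilon^{-2}$ samples. Normalized steps of length $\alpha/t$ cost more, and with a bounded score they give no polynomial rate.

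The lower bounds are asymptotic for a fixed network. Theorem 1 does not cover momentum, time-varying preconditioners, an externally scheduled variance, or critics that pool batches to denoise rewards. We do not know whether its small-step condition can be removed for nonlinear networks. We also do not prove a matching upper bound for Theorem 3.

## Impact Statement

This is a theoretical study of convergence rates, and we foresee no direct societal effects.

# Appendix

The letters $c$ and $C$ denote positive deterministic constants that may change from line to line. They do not depend on $t$ or on the batch sizes. We write $D_t=\lambda_{t+1}-\lambda_t$, and drop the index $t$ within a single step.

## A. Supplementary Lemmas

**Lemma 2.**

*(i) For events $H_t\in\mathcal F_{t+1}$, almost surely $\sum_t\mathbf 1_{H_t}<\infty$ if and only if $\sum_t\mathbb P_t(H_t)<\infty$.*

*(ii) Let $M$ be a square-integrable martingale with predictable quadratic variation $\langle M\rangle$. For every $c>0$, almost surely $\sup_T(M_T-c\langle M\rangle_T)<\infty$.*

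*(iii) If $0<\mathbb EA^4<\infty$, then $\mathbb P(A^2\ge\frac14\mathbb EA^2)\ge\frac9{16}(\mathbb EA^2)^2/\mathbb EA^4$.*

Part (i) is Lévy's form of the Borel–Cantelli lemma. Part (ii) holds because $M_T$ converges when $\langle M\rangle_\infty<\infty$ and is $o(\langle M\rangle_T)$ otherwise. See Williams (1991, §§12.13–12.15) for both. Part (iii) is the Paley–Zygmund inequality.

## B. Supporting Lemmas

Both lemmas are proved in Appendix D.

**Lemma 3.** *Let Assumption 1 hold and $x\notin K(\mu)$. There are $c_0>0$ and a function $L=L(\lambda)=C_0(1+\|\lambda\|)^p$, with $C_0,p\ge1$, that have the following properties.*

*For all $\lambda$, the quantities $|v|$, $\|\nabla v\|$ and $\|\nabla\mu\|$ are at most $L$. If $|z(\lambda)|\le c_0$, then $W$ in (5) is defined at $\lambda$, and*

$$\|\nabla\mu\|\ge1/L,\quad|W-v|\le L|z|,\quad\|\nabla W\|\le L,\quad|\langle\nabla W,\nabla\mu\rangle|\le L|z|\,\|\nabla\mu\|. \tag{6}$$

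*If also $\|D\|\le1/L$, then for $f\in\{z,W\}$,*

$$|f(\lambda+D)-f(\lambda)-\langle\nabla f(\lambda),D\rangle|\le L\|D\|^2. \tag{7}$$

**Lemma 4.** *Under Assumptions 2 and 3,*

$$c\min\{1,z^2+\sigma^2\}\le\Delta\le C(z^2+\sigma^2), \tag{8}$$

$$\mathbb E_tA=\mathbb E_t\,r'(a_1),\qquad\mathbb E_tB=-\sigma^2\,\mathbb E_t\,r''(a_1),\qquad\operatorname{Var}_tB\le C/n, \tag{9}$$

$$|\mathbb E_tA|\le C(|z|+\sigma),\qquad|\mathbb E_tB|\le C\sigma^2,\qquad\mathbb E_tB^4\le C(\sigma^4+1/n)^2. \tag{10}$$

*If $z^2+\sigma^2$ is below a fixed positive constant, then also*

$$\mathbb E_tA^2\ge\frac{c}{n\sigma^2},\qquad\mathbb E_tA^4\le C(\mathbb E_tA^2)^2. \tag{11}$$

## C. Proofs of the Theorems

### C.1 Proof of Theorem 1

Fix $\delta\in(0,1/10]$ and set

$$\epsilon_t=N_t^{-1/3-\delta},\qquad w_t=N_t^\delta,\qquad L_t=L(\lambda_t),\qquad s_t=\alpha_t(\mathbb E_tA_t^2)^{1/2}.$$

All four are $\mathcal F_t$-measurable. Let $G$ be the event that the run has small steps and that $z_t^2+\sigma_t^2\le\epsilon_t$ for all large $t$.

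By (8), a small-step run with $\Delta(\lambda_t)=O(N_t^{-1/3-2\delta})$ lies in $G$. Since $\delta$ can be arbitrarily small, it suffices to show that $\mathbb P(G)=0$. Below, "eventually" means for all large $t$, almost surely on $G$.

**Step 1: Preliminary bounds.** On $G$ we have $v_t\to\infty$, so $\|\lambda_t\|\to\infty$. Definition 1 then gives $L_t^q\|D_t\|\to0$ for every $q$. It also shows that $(1+\|\lambda_t\|)^q$ has bounded increments, so $\|\lambda_t\|=O(t^{1/q})$ for every $q$. Since $t\le N_t$,

$$L_t=N_t^{o(1)}. \tag{12}$$

Thus (6), (7) and (11) eventually apply to step $t$.

Eventually $n\sigma^6\le N\epsilon^3=N^{-3\delta}$ and $\sigma^2\le N^{-3\delta}$. By (10) and (11),

$$(\mathbb E_tB^4)^{1/2}\le C(n\sigma^6+\sigma^2)\,\mathbb E_tA^2\le CN^{-3\delta}\,\mathbb E_tA^2. \tag{13}$$

From (4), (11) and (13) we get

$$\mathbb E_t\|D\|^4\le CL^4s^4,\qquad\alpha_t\le Cs\sqrt{n\epsilon}. \tag{14}$$

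**Step 2: Noise moves the mean.** Define the event

$$H_t=\Big\{A^2\ge\tfrac14\mathbb E_tA^2,\quad|B|\le\tfrac1{4L^2}(\mathbb E_tA^2)^{1/2}\Big\}.$$

By Lemma 2(iii) and (11), the first condition has probability at least a constant. By (13) and Markov's inequality, the second fails with probability at most $CL^4N^{-3\delta}$, which tends to zero. Hence $\mathbb P_t(H_t)\ge c_1$ eventually, for a constant $c_1>0$.

On $H_t$ we have $\|B\nabla v\|\le|A|/(2L)\le\frac12\|A\nabla\mu\|$. Therefore $X=\langle\nabla\mu,D\rangle$ satisfies

$$|X|\ge\tfrac12\alpha_t|A|\,\|\nabla\mu\|^2\ge\max\Big\{\frac{s}{4L^2},\ \frac{\|D\|}{3L}\Big\}.$$

The remainder in (7) is at most $3L^2\|D\|\,|X|$, which is eventually at most $|X|/2$. So eventually

$$|z_{t+1}-z_t|\ge\frac{s}{8L^2}\mathbf 1_{H_t}. \tag{15}$$

The left side is eventually at most $2\sqrt{\epsilon_t}$. Hence, on $G$, the events $H_t\cap\{s_t>16L_t^2\sqrt{\epsilon_t}\}$ occur only finitely often. Lemma 2(i) and $\mathbb P_t(H_t)\ge c_1$ now show that eventually

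$$s_t\le16L_t^2\sqrt{\epsilon_t}. \tag{16}$$

**Step 3: A one-step inequality.** Put $S_t=w_ts_t^2/L_t^4$. By (16), $S_t\le256w_t\epsilon_t\to0$. Also $w|z|\le1$ eventually. Write

$$z_{t+1}^2-z_t^2=2z_t(z_{t+1}-z_t)+(z_{t+1}-z_t)^2.$$

Apply (7) to the first term and to $W$, and (15) to the second term. Eventually,

$$W_{t+1}-W_t-w_t(z_{t+1}^2-z_t^2)\le U_t, \tag{17}$$

where

$$U_t=\langle\nabla W-2wz\nabla\mu,\,D\rangle+3L\|D\|^2-\frac{S}{64}\mathbf 1_{H_t}.$$

We bound the conditional mean of each of the three terms.

For the first, $\mathbb E_tD=\alpha_t(\mathbb E_tA\,\nabla\mu+\mathbb E_tB\,\nabla v)$. By (10), $|\mathbb E_tA|\le C\sqrt\epsilon$ and $|\mathbb E_tB|\le C\epsilon$. By (6), $|\langle\nabla W,\nabla\mu\rangle|\le L^2\sqrt\epsilon$. Using (14), the mean of the first term is at most

$$CwL^2\alpha_t\epsilon\le C\sqrt S\,\sqrt{wL^8n\epsilon^3}\le\frac{c_1}{256}S+CwL^8n\epsilon^3.$$

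The second term has mean at most $CL^3s^2=CSL^7/w$, which is $o(1)\,S$ by (12). The third has mean at most $-c_1S/64$. Also $wL^8\epsilon^3=N^{-1-2\delta+o(1)}$.

For the second moment, (12), (14) and (16) give

$$\mathbb E_tU_t^2\le C(L^4s^2+L^6s^4+S^2)=o(1)\,S.$$

We conclude that eventually

$$\mathbb E_tU_t\le-\frac{c_1}{128}S_t+n_tN_t^{-1-\delta},\qquad\mathbb E_tU_t^2\le S_t\le1. \tag{18}$$

**Step 4: Summation.** Let $I_t$ be the indicator of the $\mathcal F_t$-measurable event that $|z_t|\le c_0$ and (18) holds. Then

$$M_T=\sum_{t\le T}I_t(U_t-\mathbb E_tU_t)$$

is a square-integrable martingale with $\langle M\rangle_T\le\sum_{t\le T}I_tS_t$. For every batch schedule,

$$\sum_tn_tN_t^{-1-\delta}\le\sum_{j\ge1}j^{-1-\delta}<\infty.$$

By (18) and Lemma 2(ii), the sums $\sum_{t\le T}I_tU_t$ are almost surely bounded above.

Eventually $I_t=1$. Sum (17) from a sufficiently large random time $t_*$. Since $w_t$ is increasing, summation by parts gives

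$$\sum_{t=t_*}^Tw_t(z_{t+1}^2-z_t^2)\le w_Tz_{T+1}^2\le1.$$

So $W_t$ is eventually bounded above. But eventually $W_t\ge v_t-L_t|z_t|$, and the right side tends to infinity. Hence $\mathbb P(G)=0$.

**Affine actors.** If $\mu$ is constant, then $x\notin K(\mu)$ means $\mu\ne x$, and (8) gives the claim. Otherwise $W$ is affine, the gradient bounds and (6) hold with a constant $L$, and the remainders in (7) vanish for every $D$. The small-step condition was used only for (12) and for those remainders, so it can be dropped. ∎

### C.2 Proof of Theorem 2

Let $k=-r''(x)\ge2c_r$, so that $\alpha_t=1/k$. As $(z,\sigma)\to0$, (9) and dominated convergence give

$$\mathbb E_tA=-kz+o(|z|+\sigma),\qquad\mathbb E_tB=(k+o(1))\sigma^2.$$

Choose $\rho\le1/2$ such that $|z|,\sigma\le\rho$ implies

$$|z+\mathbb E_tA/k|\le\tfrac12(|z|+\sigma),\qquad\tfrac12\sigma^2\le\mathbb E_tB/k\le2\sigma^2. \tag{19}$$

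**The good event.** Both schedules satisfy $n_t\ge\frac12n_0t^{1+\delta}$. Let $M_t=k^{-1}\sum_{j<t}(B_j-\mathbb E_jB_j)$. By (9) and Doob's maximal inequality, $\sup_t|M_t|\le1$ with probability at least $1-\beta/2$ when $n_0$ is large.

Since $|Y_i|\le1+\bar Z$, the variables $\xi_iY_i$ are uniformly sub-Gaussian. A union bound gives a constant $C_1$, independent of $n_0$, such that with probability at least $1-\beta/2$,

$$|A_t-\mathbb E_tA_t|\le\frac{C_1}{\sigma_t}\sqrt{\frac{\log2t}{n_t}}\qquad\text{for all }t.$$

We work on the intersection of these two events.

**Induction.** Suppose $|z_j|,\sigma_j\le\rho$ for all $j\le t$. Put $y_j=e^{2(v_j-M_j)}$, so that $e^{-2}\le y_j\sigma_j^2\le e^2$. We have $y_{j+1}=y_j\exp(2\mathbb E_jB_j/k)$. By (19), and since $u\le e^u-1\le2u$ on $[0,1]$,

$$e^{-2}\le y_{j+1}-y_j\le8e^2\qquad(j\le t).$$

For $j\le t+1$ this gives $\sigma_j\le e\sigma_1\le\rho/2$ and $c/j\le\sigma_j^2\le C/j$, with constants independent of $n_0$. Using (19) again,

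$$|z_{t+1}|\le\tfrac12|z_t|+\tfrac12\sigma_t+C\sqrt{\frac{t\log2t}{n_t}}. \tag{20}$$

For large $n_0$, the last term is at most $\rho/4$ for every $t$. Hence $|z_{t+1}|\le\rho$, which completes the induction.

**Small steps.** By (20), $|z_t|=O(t^{-\delta/3})$. By (9), Chebyshev's inequality and Borel–Cantelli, $|B_t-\mathbb E_tB_t|\le t^{-\delta/3}$ for all large $t$, almost surely. So $\|D_t\|=O(t^{-\delta/3})$. Since $\|\lambda_t\|=O(\log2t)$, the run has small steps.

**Rates.** In case (a), the last two terms of (20) are $O(t^{-1/2})$. Hence $z_t^2=O(1/t)$, and (8) gives $\Delta(\lambda_t)=O(1/t)$. Here $N_t=O(t^3\log2t)$.

In case (b), apply (20) over the $j$ steps before time $2^j$. This gives $|z_{2^j}|\le2^{-j}\rho+C2^{-j/2}$, so $\Delta(\lambda_{2^j})=O(2^{-j})$. Up to time $t$, the large batches use $O(t^2\log^22t)$ samples, so $N_t=O(t^{2+\delta})$. ∎

### C.3 Proof of Theorem 3

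Suppose $b>1/3$. Fix $b'$ with $1/3<b'<\min\{b,1/2\}$, and put $\eta=(3b'-1)/8$ and $T=\lceil n^{b/\theta}\rceil$. All limits are as $n\to\infty$, and $n$ is taken large throughout. The exact critic satisfies Assumption 3 with $Z_i=\gamma J(\lambda_t)\ge0$, so Lemma 4 applies.

The iterates up to time $t+1$ lie in the ball of radius $\|\lambda_1\|+\alpha(1+\log t)$. On that ball, $L\le\ell_t:=C\log^p(2t)$, and Lemma 3 holds with $\ell_t$ in place of $L$.

Let $t_0$ be the largest $t\le T$ with $\ell_t<\frac{b'}2\log n$. Then $t_0\to\infty$. Since $|v_t|\le\ell_t$, we have $\sigma_t^2>n^{-b'}$ for all $t\le t_0$.

**Step 1: The mean stays near $x$.** Define

$$\Sigma=\sum_{t_0/2\le t\le T}\frac{\ell_t^3\min\{1,|z_t|\}}{t}.$$

The hypothesis and (8) give $\mathbb E\min\{1,|z_t|\}\le C(t^{-\theta/2}+n^{-b/2})$. Hence $\mathbb E\Sigma\to0$.

Suppose $|z_t|>1/\ell_t$ for some $t\in[t_0,T]$. Each step between times $t/2$ and $t$ changes $z$ by at most $2\alpha\ell_t/t$. So $|z_j|\ge1/(2\ell_t)$ whenever $0\le t-j\le t/(4\alpha\ell_t^2)$. These indices satisfy $j\ge t/2$ and $\ell_j\ge\ell_t/2$, so $\Sigma\ge1/(64\alpha)$.

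Therefore, with probability tending to one,

$$\Sigma\le1\qquad\text{and}\qquad|z_t|\le1/\ell_t\ \text{ for all }t\in[t_0,T]. \tag{21}$$

**Step 2: The update is almost parallel to $\nabla\mu$.** Call a time $t\in[t_0,T]$ *narrow* if $|z_t|\le1/\ell_t$ and $\sigma_t^2\le n^{-b'}$. Let $\omega_t$ be the length of the component of $d_t/\|d_t\|$ orthogonal to $\nabla\mu$. We claim that at narrow times,

$$\mathbb E_t\,\omega_t\le n^{-\eta}. \tag{22}$$

With $y=A+\kappa B$, the orthogonal decomposition of the update is

$$d_t=y\nabla\mu+B(\nabla v-\kappa\nabla\mu).$$

Lemma 3 gives $|\kappa|\le\ell^2$ and $\omega\le\ell^2|B|/|y|$. Moreover,

$$y=\frac1{n\sigma}\sum_i\phi(\xi_i),\qquad\phi(\xi)=\big(\xi+\kappa\sigma(1-\xi^2)\big)\,Q^{\pi_{\lambda_t}}(\mu+\sigma\xi).$$

On $|\xi|\le\log n$, the factor $Q$ lies between $1-o(1)$ and $1/(1-\gamma)$, and its derivative $r'$ is bounded. Also $\sigma\ell_T^2\log^2n\to0$. Hence $\phi'\ge1/2$ on this interval.

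Let $E=\{\max_i|\xi_i|\le\log n\}$, so that $\mathbb P_t(E^c)\le1/n$. Write $\xi_i=\xi_i^\circ+\zeta/\sqrt n$, where $\zeta=n^{-1/2}\sum_i\xi_i$ is standard normal and independent of the vector $\xi^\circ$. Given $\xi^\circ$, the event $E$ confines $\zeta$ to an interval, and on that interval $dy/d\zeta\ge1/(2\sigma\sqrt n)$. So for every $u>0$,

$$\mathbb P_t\Big(E,\ |y|\le\frac{u}{\sigma\sqrt n}\Big)\le\frac{4u}{\sqrt{2\pi}}\le2u.$$

By (10), $\sigma\sqrt n\,\mathbb E_t|B|\le C(\sigma^3\sqrt n+\sigma)\le Cn^{-4\eta}$. Therefore

$$\mathbb E_t\,\omega\le\frac1n+2u+\frac{C\ell_T^2n^{-4\eta}}{u}.$$

Taking $u=n^{-2\eta}$ proves (22).

**Step 3: The variance stalls.** Let $\Omega=\sum_{t\text{ narrow}}\ell_t\omega_t/t$. By (22), $\mathbb E\Omega\to0$. By the hypothesis at time $T$, (8) and Markov's inequality, $\sigma_T^2\le n^{-b}\log n$ with probability tending to one. So for large $n$, some outcome satisfies this bound, $\Omega\le1$ and (21). Fix such an outcome.

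Let $t_1$ be the last $t\le T$ with $\sigma_t^2>n^{-b'}$. Then $t_0\le t_1<T$, and every $t\in(t_1,T]$ is narrow. At such times, (6) and (7) give

$$W_{t+1}-W_t\le\frac{\alpha\ell_t}{t}(|z_t|+\omega_t)+\frac{\alpha^2\ell_t}{t^2}.$$

Summing gives $W_T-W_{t_1+1}\le\alpha(\Sigma+\Omega)+C$, which is bounded by a constant. At both endpoints $|W-v|\le1$. Also $v_{t_1+1}\le v_{t_1}+1\le\frac{b'}2\log n+1$. Hence

$$v_T\le\tfrac{b'}2\log n+C.$$

For large $n$ this contradicts $v_T\ge\frac b2\log n-\frac12\log\log n$. ∎

### C.4 Proof of Theorem 4

**Inequality (3).** Fix $s\in S_0$. Let $x$ be the first coordinate of $a^*(s)$, let $a^{(1)}$ be the first coordinate of $a$, and put

$$e_s(\lambda)=\mathbb E_{a\sim\pi_\lambda(\cdot|s)}\|a-a^*(s)\|^2.$$

Bounded actions and a bounded score justify differentiating under the integral, and they make $\mu_s$ a $C^1$ function. The score has mean zero, so the Cramér–Rao argument gives

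$$\|\nabla\mu_s\|=\big\|\mathbb E[(a^{(1)}-x)\nabla\log\pi_\lambda(a|s)]\big\|\le M_g\sqrt{e_s}.$$

Let $c_s$ be the constant in (2) for $\mu_s$ and $x$. If $|\mu_s-x|>c_s$, then $e_s\ge c_s^2$. Otherwise (2) gives $e_s\ge c_s^2M_g^{-2}(1+\|\lambda\|)^{-2}$. Hence

$$g(s)=\inf_\lambda\,(1+\|\lambda\|)^2e_s(\lambda)>0.$$

By continuity the infimum can be taken over rational $\lambda$, so $g$ is measurable. Since $Q^{\pi_\lambda}\le Q^*$,

$$V^*(s)-V^{\pi_\lambda}(s)\ge\mathbb E_{a\sim\pi_\lambda(\cdot|s)}[V^*(s)-Q^*(s,a)]\ge c_re_s(\lambda).$$

Integrating over $S_0$ proves (3), with $c=c_r\int_{S_0}g\,d\nu>0$.

**(a)** Under rule (N), $\|\lambda_t\|\le\|\lambda_1\|+\alpha(1+\log t)$. Apply (3).

**(b)** Write $\Delta_t=\Delta(\lambda_t)$. Smoothness gives

$$\Delta_t-\Delta_{t+1}\ge\frac{\alpha_t}2\|\nabla J(\lambda_t)\|^2\ge\frac{L_J}2\|D_t\|^2.$$

By Cauchy–Schwarz, $\|\lambda_{2t}-\lambda_t\|^2\le2t\Delta_t/L_J$. Suppose $\Delta_t=o(t^{-1/2})$. Summing over dyadic times gives $\|\lambda_{2^j}\|=o(2^{j/4})$. Then (3) gives $2^{j/2}\Delta_{2^j}\to\infty$, a contradiction.

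**(c)** Since $\Delta$ is bounded, we may assume $\vartheta\ge1$. Gradient ascent with step size $1/L_J$, started in the superlevel set, stays in it. The inequality would give $\Delta_{t+1}\le\Delta_t-c\Delta_t^{2\vartheta}$. Hence $\Delta_t=O(t^{-1/(2\vartheta-1)})=o(t^{-1/2})$, which contradicts (b).

**Sharpness.** Take one state, let $\mathcal A$ be the unit circle, and set $r(a)=1-\frac14\|a-a^*\|^2$. For $\lambda\in\mathbb R^2$ and $h=\sqrt{1+\|\lambda\|^2}$, use the density

$$\pi_\lambda(a)=\frac1{2\pi h\,(h-\langle a,\lambda\rangle)^2},$$

which belongs to the family of Jones and Pewsey (2005). Differentiate the identity

$$\int_0^{2\pi}\frac{d\varphi}{h-R\cos\varphi}=\frac{2\pi}{\sqrt{h^2-R^2}}$$

in $h$ and in $R$, and set $R=\|\lambda\|$. This shows that $\pi_\lambda$ has total mass one and mean $\lambda/h$. The mean is tame and has bounded second derivatives, so $\nabla J$ is Lipschitz.

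With $u=h-\langle a,\lambda\rangle>0$, the score is $-\lambda/h^2-2(\lambda/h-a)/u$. Since

$$\|\lambda/h-a\|^2=2u/h-1/h^2\le u^2,$$

the score has norm at most $5/2$. So the hypotheses hold for all but finitely many $a^*$.

On the ray $\lambda=Ra^*$ with $R\ge0$,

$$\nabla J=\frac{a^*}{2(1-\gamma)h^3},\qquad\Delta=\frac{1-R/h}{2(1-\gamma)}\asymp(1+R)^{-2}.$$

Exact-gradient iterates started at $0$ stay on this ray. Rule (N) gives $R_t=\alpha\sum_{j<t}1/j$, so $\Delta_t\asymp1/\log^2t$. A constant step size gives $R_{t+1}=R_t+c(1+R_t^2)^{-3/2}$. Hence $R_t\asymp t^{1/4}$ and $\Delta_t\asymp t^{-1/2}$. ∎

## D. Proofs of Supporting Lemmas

### D.1 Proof of Lemma 3

Take $c\le1$ from (2) for $f=\mu$, and set $c_0=c/2$. On the open set $O=\{|z|<c\}$ we have $1/\|\nabla\mu\|\le(1+\|\lambda\|)/c$. By Assumption 1 and the quotient rule, $\kappa$ and $W$ are $C^2$ on $O$. They and their first two derivatives are bounded there by a polynomial in $\|\lambda\|$.

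Since $\nabla W=\nabla v-\kappa\nabla\mu-z\nabla\kappa$, the definition of $\kappa$ gives

$$\langle\nabla W,\nabla\mu\rangle=-z\langle\nabla\kappa,\nabla\mu\rangle.$$

Choose $C_0$ and $p$ so large that, on the closed unit ball around any $\lambda$, all these polynomial bounds are at most $L(\lambda)$ and $\|\nabla\mu\|<c_0L(\lambda)$. This gives the global bounds and (6).

If $|z(\lambda)|\le c_0$ and $\|D\|\le1/L$, then $z$ changes by less than $c_0$ along the segment from $\lambda$ to $\lambda+D$. The segment therefore lies in $O$, and Taylor's theorem gives (7). ∎

### D.2 Proof of Lemma 4

With probability at least $\mathbb P(\xi\ge1)$ we have $|a-x|\ge|z|+\sigma$. Together with Assumption 2, this gives the lower bound in (8). The upper bound follows from $1-r(a)\le C(a-x)^2$.

The $Z_i$ are independent of the $\xi_i$, so they do not affect the means of $A$ and $B$. Gaussian integration by parts then gives the two identities in (9). Since $r'(x)=0$ and $r''$ is bounded, we have $|r'(a)|\le C|a-x|$. The bounds on the means in (10) follow.

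The variables $\xi_iY_i$ and $(1-\xi_i^2)Y_i$ have uniformly bounded fourth moments. Their averages therefore have variance at most $C/n$ and fourth central moment at most $C/n^2$. This proves the remaining parts of (9) and (10). It also gives

$$\mathbb E_tA^4\le8(\mathbb E_tA)^4+\frac{C}{(n\sigma^2)^2}. \tag{23}$$

Finally, write $\xi_1Y_1=\xi_1(1+Z_1)-\xi_1(1-r(a_1))$. The first term has variance at least $\varsigma$. The second has $L^2$ norm at most $C(z^2+\sigma^2)$. When $z^2+\sigma^2$ is small, $\operatorname{Var}_t(\xi_1Y_1)\ge\varsigma/4$, and so $\mathbb E_tA^2\ge\varsigma/(4n\sigma^2)$. Combining this with (23) proves (11). ∎
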